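# Exhaustive Versus Efficient Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Reeves and Gastpar determined the sampling rate of the maximum correlation estimator and left open whether it outperforms exhaustive least-squares search at low SNR. For Gaussian sampling matrices and i.i.d. coefficients, we determine the rate of exhaustive search to second order at low SNR. Either estimator can win: for very sparse signals and large distortion, exhaustive search can need order $k\log(n/k)$ *more* samples. When the SNR is instead fixed and the sparsity rate tends to zero, we find the sharp threshold for all but countably many distortions, and prove that no estimator beats exhaustive search to first order.

## 1 Introduction

A basic task in compressed sensing and variable selection is to locate the $k$ non-zero entries of $\mathbf x\in\mathbb R^n$ from samples

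$$y_i=\langle\phi_i,\mathbf x\rangle+w_i,\qquad i=1,\dots,m.$$

When $k=\Omega n$, a fixed sampling rate $\rho=m/n$ suffices if a fraction $\alpha$ of errors is tolerated.

Reeves and Gastpar [1] compared two estimators for this task. Generalized maximum likelihood (GML-0), also called best subset selection, searches all supports for the best least-squares fit. Maximum correlation (MC) [2] keeps the $k$ columns most correlated with the samples. At low SNR, their exact rate for MC lay below their upper bound for GML-0, and they cautioned that this does not decide which estimator is better. Deciding requires matching upper and lower bounds for a non-convex search.

Later work [3] improved the upper bound for GML-0. The non-rigorous replica method predicts that $\ell_0$-penalized least squares behaves like scalar hard thresholding [4]. Exact selection errors are known for convex bridge estimators [5], and the poor *prediction* error of subset selection at low SNR is studied in [6]. The mutual information and MMSE at fixed $\Omega$ are also known [7]. These results do not give the required lower bound.

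For $k=o(n)$ and Gaussian coefficients, Scarlett and Cevher [8] gave necessary and sufficient conditions that differ by a constant factor. Sharp thresholds are known for binary coefficients under restrictions on the sparsity and SNR [9, 10]. Luneau, Barbier and Macris [11] found the limiting mutual information for finite alphabets and nearly linear sparsity. Their formula contains a discrete form of the variational problem behind our Theorem 2.

This paper determines how far exhaustive search improves on MC in two regimes. At low SNR we find the difference between the two rates, which can have either sign. At fixed SNR and vanishing sparsity rate we find the best rate of any estimator, for every coefficient distribution of finite variance, and show that GML-0 attains it. This closes the gap in [8]. Table 1 summarizes the results.

| | Low SNR, in units of $\gamma/P$ | Fixed SNR and $\Omega\to0$, in units of $\Omega\log(1/\Omega)$ |
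|---|---|---|
| MC [1] | $1+\mathsf{SNR}$ | $2(1+\mathsf{SNR})/(\mathsf{SNR}\,q(\alpha))$ |
| GML-0 (this paper) | $1+M_1\mathsf{SNR}\pm\mathsf{SNR}^{1.1}$ | $2/\breve H'(\alpha)$ |
| Best estimator (this paper) | | $2/\breve H'(\alpha)$ |

Table 1: Sampling rates for Gaussian matrices and i.i.d. coefficients. Symbols and conditions are given in Section 3.

## 2 Problem Formulation

### 2.1 Notation

The variable $Z$ is standard Gaussian, with density $\varphi$ and upper tail $Q$. Logarithms are natural. The abbreviation w.h.p. means with probability tending to one. Random error terms are understood in probability, and in Euclidean norm for vectors. Rounding of $k$ and $m$ is ignored.

### 2.2 Sampling Rate and Distortion

We observe $A$ and $Y=A\mathbf x+W$. The $m\times n$ matrix $A$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $W\sim\mathcal N(0,I)$. The support $K$ is uniform among sets of size $k=\Omega n$. The non-zero coefficients are i.i.d. copies of $\sqrt P\,S$, where $\mathbb ES^2=1$ and $\mathbb P(S=0)=0$. All these objects are independent, and $\mathsf{SNR}=\Omega P$.

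An estimate $\hat K$ fails if $\max(|K\setminus\hat K|,|\hat K\setminus K|)>\alpha k$. Padding or trimming to size $k$ preserves success, so we assume $|\hat K|=k$. As in [1], $\rho_f(\alpha)$ is the infimum of rates at which the estimator $f$ succeeds w.h.p. as $n\to\infty$, and $\rho(\alpha)=\inf_f\rho_f(\alpha)$.

### 2.3 Estimators

For $t\in(0,1]$, let $f_t$ select the support of size $k$ that attains

$$\min_{\|\tilde{\mathbf x}\|_0\le k}\ \|Y-A\tilde{\mathbf x}\|^2+\rho\,(1/t-1)\|\tilde{\mathbf x}\|^2, \tag{1}$$

with ties broken by a fixed ordering of supports. This is subset selection with ridge shrinkage [6], and $f_1$ is GML-0. Let $f_0$ be MC, which selects the $k$ largest entries of $|A^TY|$. We write $\rho_t$ for $\rho_{f_t}$.

## 3 Results

For $0<\alpha<1-\Omega$, put

$$u=Q^{-1}\!\Big(\frac{\alpha\Omega}{2(1-\Omega)}\Big),\qquad D(\Gamma)=\mathbb P\big(|\sqrt\Gamma S+Z|\le u\big).$$

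The function $D$ is strictly decreasing. Let $\gamma$ solve $D(\gamma)=\alpha$. In this notation, Theorem 1 of [1] reads

$$\rho_{\rm MC}(\alpha)=\frac\gamma P(1+\mathsf{SNR}). \tag{2}$$

Let $\Theta_\Gamma$ equal $\sqrt\Gamma S$ with probability $\Omega$ and zero otherwise. With $\eta(x)=x\mathbf 1(|x|>u)$, define

$$M_t=\frac{\mathbb E\big(\Theta_\gamma-t\,\eta(\Theta_\gamma+Z)\big)^2}{\mathbb E\Theta_\gamma^2}.$$

Finally, set $\kappa=-\gamma D'(\gamma)>0$ and

$$\Lambda=\max\{2,\ \log(1/\Omega),\ 1/\alpha,\ u,\ 1/u,\ \gamma,\ 1/\gamma,\ 1/\kappa\}.$$

None of $\gamma$, $M_t$, $\Lambda$ depends on the SNR.

**Theorem 1 (Low SNR).** *There is an absolute constant $C$ such that, if $\mathsf{SNR}\le\Lambda^{-C}$, then for every $t\in[0,1]$,*

$$\Big|\frac P\gamma\,\rho_t(\alpha)-1-M_t\,\mathsf{SNR}\Big|\le\mathsf{SNR}^{11/10}.$$

In particular,

$$\lim_{\mathsf{SNR}\to0}\big(\rho_{\text{GML-0}}(\alpha)-\rho_{\rm MC}(\alpha)\big)=\Omega\gamma(M_1-1). \tag{3}$$

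Thus MC wins if scalar hard thresholding has larger mean-squared error than the zero estimate, and loses if that error is smaller. The form of the correction agrees with the prediction of [4].

Both estimators can always be improved at low SNR. The quadratic $M_t$ is minimized at $t^*=\mathbb E[\Theta_\gamma\eta]/\mathbb E\eta^2$, where $\eta=\eta(\Theta_\gamma+Z)$. This lies strictly between 0 and 1, because $\mathbb E\eta^2=\mathbb E[\Theta_\gamma\eta]+\mathbb E[Z\eta]$ and both terms are positive.

For the remaining statements, let $q$ be the quantile function of $S^2$ and let $p(a)=\int_0^aq$. For Gaussian $S$, we have $q(a)=\tau^2$ and $p(a)=a-2\tau\varphi(\tau)$, where $\tau=Q^{-1}((1-a)/2)$.

**Corollary 1 (Sparse Signals at Low SNR).** *Let $S$ be standard Gaussian or let $|S|=1$, and fix $\alpha\in(0,1)$. If $\Omega\to0$ with $\mathsf{SNR}\le(\log(1/\Omega))^{-C-1}$, then*

$$\frac{\rho_{\text{GML-0}}(\alpha)-\rho_{\rm MC}(\alpha)}{2\Omega\log(1/\Omega)}\longrightarrow\alpha-\frac{1-p(\alpha)}{q(\alpha)}.$$

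*The limit is positive exactly when $\alpha>\alpha^*$, where $\alpha^*=1/2$ for $|S|=1$ and $\alpha^*\approx0.706$ for Gaussian $S$.*

At the largest SNR allowed here, both rates tend to zero. The separation therefore occurs with $m\ll n$.

Our second theorem applies at every SNR. Let $H(a)=\log(1+\mathsf{SNR}\,p(a))$, and let $\breve H$ be its greatest convex minorant on $[0,1]$.

**Theorem 2 (Fixed SNR).** *Fix $S$, $\mathsf{SNR}\in(0,\infty)$, and a point $\alpha\in(0,1)$ at which $\breve H$ is differentiable. Put $r^*=2/\breve H'(\alpha)$. Then*

$$\lim_{\Omega\to0}\frac{\rho(\alpha)}{\Omega\log(1/\Omega)}=\lim_{\Omega\to0}\frac{\rho_{\text{GML-0}}(\alpha)}{\Omega\log(1/\Omega)}=r^*.$$

*The same threshold holds if $k\to\infty$, $k=o(n)$ and $m=rk\log(n/k)$: GML-0 succeeds w.h.p. for $r>r^*$, and every estimator fails w.h.p. for $r<r^*$.*

**Corollary 2 (Largest Possible Improvement over MC).** *For fixed $\alpha\in(0,1)$ and fixed SNR,*

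$$\lim_{\Omega\to0}\frac{\rho(\alpha)}{\rho_{\rm MC}(\alpha)}=\begin{cases}\dfrac{1+\mathsf{SNR}\,p(\alpha)}{1+\mathsf{SNR}},& S\text{ standard Gaussian and }\mathsf{SNR}\le2,\\[2ex]\dfrac{\mathsf{SNR}}{(1+\mathsf{SNR})\log(1+\mathsf{SNR})},&|S|=1.\end{cases}$$

Both ratios are below one and are attained by GML-0. For $\alpha>\alpha^*$, the winner thus depends on the order of the limits $\mathsf{SNR}\to0$ and $\Omega\to0$. In particular, the SNR condition in Theorem 1 cannot be made independent of $\Omega$. We do not locate the crossover.

## 4 Illustration of Results

Consider Gaussian coefficients with $\Omega=10^{-4}$, as in [1]. The last column below is the limit (3) divided by $\Omega$: the extra samples that GML-0 needs per non-zero coefficient.

| $\alpha$ | $\gamma$ | $M_1$ | $t^*$ | $\gamma(M_1-1)$ |
|---|---|---|---|---|
| 0.2 | 282 | 0.02 | 0.98 | −276 |
| 0.5 | 35.2 | 0.36 | 0.76 | −22.5 |
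| 0.8 | 8.47 | 2.08 | 0.27 | +9.1 |

At the distortion $\alpha=0.2$ used in Figure 2 of [1], GML-0 is the better estimator as $\mathsf{SNR}\to0$. At $\alpha=0.8$, MC is better. We have not computed $C$, so these statements do not certify a particular numerical SNR.

At fixed SNR and for Gaussian coefficients, the sufficient and necessary values of $r$ in [8] are $\max_{a\ge\alpha}2a/H(a)$ and $\max_{a\ge\alpha}2(a-\alpha)/H(a)$. As $\alpha\to0$, these are asymptotic to $3r^*$ and $\frac49r^*$, so neither is tight.

## 5 Proofs

Write $s=\mathsf{SNR}$ throughout.

### 5.1 Two Lemmas

Put $\Gamma=\rho P$, $B=A/\sqrt\rho$ and $\theta=\sqrt\rho\,\mathbf x$. Then $Y=B\theta+W$, $k/m=s/\Gamma$ and $\|\theta\|^2/m\to s$. Define

$$E=B^TB-I,\qquad z^0=B^TY,\qquad g=\theta+B^TW=z^0-E\theta .$$

Substituting $\sqrt\rho\,\tilde{\mathbf x}=tw$ in (1) shows that $f_t$ selects the support of a $k$-sparse minimizer of

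$$J(w)=\|w-z^0\|^2+t\,w^TEw.$$

This also holds for $t=0$. Multiplying a coefficient and its column by the same random sign does not change $f_t$. In proving Theorem 1 we may therefore assume that $S$ is symmetric.

Let $\pi(x)=\mathbb P(\Theta_\Gamma\ne0\mid\Theta_\Gamma+Z=x)$. Its odds are proportional to $\mathbb E[\cosh(x\sqrt\Gamma S)e^{-\Gamma S^2/2}]$, so it is even and increasing in $|x|$. Also,

$$|\pi'(x)|\le\big|\mathbb E[\sqrt\Gamma S\mid\sqrt\Gamma S+Z=x]\big|\le|x|+\sqrt{x^2+\Gamma}. \tag{4}$$

The last step holds because weighting by $\varphi(x-\sqrt\Gamma S)$ can only decrease the mean of $(x-\sqrt\Gamma S)^2$.

**Lemma 1.** *If $\chi\in[-1,1]^n$ is any function of $(B,Y)$, then*

$$\sum_i\chi_i\big(\mathbf 1(i\in K)-\pi(g_i)\big)=o(n).$$

*Proof.* Fix a block $I$ of $\ell$ indices, and put $R=B_I\theta_I+W$. Independently of $(\theta_I,B,W)$, generate signals $U_0,\dots,U_\ell$ on $I^c$, where $U_j$ has $k-j$ non-zero entries. We can realize $\theta_{I^c}$ as $U_{|K\cap I|}$. Then $\chi_I$ is one of $\ell+1$ vectors determined by $(B,R,U)$.

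Given $(B,R,U)$, the law of $\theta_I$ is its prior weighted by

$$\exp\big(\langle B_I^TR,\theta_I\rangle-\|B_I\theta_I\|^2/2\big).$$

As $n\to\infty$, the density of this prior relative to the product law of $\Theta_\Gamma$ tends uniformly to one. Moreover, $B_I^TB_I$ tends to the identity, $B_I^TR-g_I\to0$, and $g_I$ is tight. By dominated convergence, the conditional law of the indicators in $I$ is within $o(1)$ in total variation of independent Bernoulli variables with means $\pi((B_I^TR)_i)=\pi(g_i)+o(1)$.

Hoeffding's maximal inequality over the $\ell+1$ candidates bounds the expected absolute block sum by $\sqrt{2\ell\log(2\ell+2)}+o(1)$, uniformly over blocks. Sum over blocks, and let $n\to\infty$ and then $\ell\to\infty$. ∎

The next lemma uses the Gaussian conditioning method of state evolution [12].

**Lemma 2.** *Let $v=\eta(z^0)$ and $\nu^2=1+s$. There are standard Gaussian vectors $Z_0,Z_1,Z_2$, with $\theta,Z_0,Z_1$ independent, such that up to errors $o(\sqrt n)$,*

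$$z^0=\theta+\nu Z_0,\qquad Ev=az^0-b\theta+cZ_1,\qquad E\theta=\sqrt s\,Z_2 .$$

*Here, with $X=\Theta_\Gamma+\nu Z$,*

$$a=\frac{\mathbb E\eta(X)^2}{\rho\nu^2},\qquad b=\frac{\mathbb E[\Theta_\Gamma\eta(X)]}{\rho\nu^2},\qquad c^2=\nu^2(a-b^2).$$

*Proof.* Let $G$ have $m$ or $m-1$ rows and i.i.d. $\mathcal N(0,1/m)$ entries, and let $w$ be independent of $G$ with $\|w\|=O(\sqrt n)$. Conditioning on $Gw$ gives

$$G^TGw=w+\|w\|m^{-1/2}Z'+o(\sqrt n), \tag{5}$$

where $Z'$ is standard Gaussian and independent of $w$. This proves the formula for $E\theta$.

Put $\nu_n^2=1+\|\theta\|^2/m$. Gaussian regression of $B$ on $Y$, given $\theta$, yields

$$B=\frac{Y\theta^T}{m\nu_n^2}+G\Sigma^{1/2},\qquad\Sigma=I-\frac{\theta\theta^T}{m\nu_n^2},$$

with $G$ independent of $(\theta,Y)$. The matrix $\Sigma^{1/2}-I$ has rank one and norm at most one, and $\|Y\|^2/m\to\nu^2$. The formula for $z^0$ follows with $Z_0=\sqrt m\,G^TY/\|Y\|$.

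Let $\Pi$ project onto $Y^\perp$. Then

$$B^TBv=z^0\frac{\langle z^0,v\rangle}{\|Y\|^2}+\Sigma^{1/2}G^T\Pi G\,\Sigma^{1/2}v.$$

Given $(\theta,Y)$, the matrix $\Pi G$ is independent of $Z_0$ and $v$. By (5), the last term equals $\Sigma v+\|\Sigma^{1/2}v\|m^{-1/2}Z_1+o(\sqrt n)$. Now use $\langle z^0,v\rangle=\|v\|^2$ and the law of large numbers. ∎

### 5.2 Proof of Theorem 1

We compare the global minimizer with one step of iterative hard thresholding [13]. The two differ on few indices, mostly near the threshold. By Lemma 1, such indices have almost the same chance of lying in $K$.

**Step 1: Rates with $\Gamma<\gamma$ fail.** The empirical law of $g$ converges to that of $\Theta_\Gamma+Z$. By Lemma 1,

$$\begin{aligned}|\hat K\cap K|&\le k\pi(u)+\sum_i(\pi(g_i)-\pi(u))_++o(n)\\&=k\big[1-\alpha-(1-\pi(u))(D(\Gamma)-\alpha)\big]+o(n).\end{aligned}$$

Since $D(\Gamma)>\alpha$, the estimator fails w.h.p. It remains to study

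$$\gamma\le\Gamma\le\gamma\big(1+(M_t+1)s\big). \tag{6}$$

From now on, $X\lesssim Y$ means $X\le(\Lambda\log(1/s))^{C'}Y$ for an absolute constant $C'$, and $\tilde O$ has the corresponding meaning. Taking $C$ large makes each of the finitely many such factors smaller than $s^{-1/1000}$. Inequalities between random quantities hold w.h.p.

**Step 2: Scalar estimates.** We have $2(1-\Omega)Q(u)=\alpha\Omega$ and $uQ(u)\le\varphi(u)\le(u+1/u)Q(u)$. These give $M_t\lesssim1$. For $X=\Theta_{\gamma'}+\sigma Z$, with $\gamma'/\gamma$ and $\sigma$ equal to $1+\tilde O(s)$, we also have:

- **(a)** Within distance $1/(2\Lambda)$ of $u$, the density of $|X|$ is $\lesssim\Omega$. The zero coefficients alone contribute $\gtrsim\Omega$.
- **(b)** The quantities $\mathbb P(|X|>u)$, $\mathbb E\eta(X)^2$ and $\mathbb E[\Theta_{\gamma'}\eta(X)]$ are $\tilde O(\Omega)$, as are their derivatives in $\log\gamma'$ and $\sigma$.

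For the zero coefficients, both claims follow from the tail bounds above. For the non-zero coefficients, (a) holds because the Gaussian density is bounded. In (b), write each contribution as a full moment minus an integral over $[-u,u]$ against a Gaussian density. That integral and its derivatives are bounded by a polynomial in $u$, uniformly in the amplitude. Likewise, the second derivative of $D$ in $\log\Gamma$ is $\tilde O(1)$.

**Step 3: The one-step estimate.** Put $z=z^0-tEv$. Let $K'$ index the $k$ largest entries of $|z|$, and let $\hat u$ be the $k$th largest. By Lemma 2, the empirical law of $(\theta_i,z_i)$ converges to that of $(\Theta_\Gamma,\mu\Theta_\Gamma+\sigma Z)$, where

$$\mu=1-ta+tb,\qquad\sigma^2=\nu^2\big[(1-ta)^2+t^2(a-b^2)\big].$$

By (b) and $1/\rho=s/(\Omega\Gamma)$, we have $a,b=\tilde O(s)$ and

$$\sigma^2/\mu^2=1+s+t^2a-2tb+\tilde O(s^2)=1+M_ts+\tilde O(s^2). \tag{7}$$

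By (a) and (b), $\hat u$ converges to some $u_1=u+\tilde O(s)$. Set $\gamma_1=\Gamma\mu^2/\sigma^2$ and $\tilde u=u_1/\sigma$. Then $|K\setminus K'|/k$ converges to

$$\alpha'=\mathbb P(|\sqrt{\gamma_1}S+Z|\le\tilde u)=2(1-\Omega)Q(\tilde u)/\Omega.$$

The mean value theorem gives $\alpha'-\alpha=-c_1(\tilde u-u)$ and $\alpha'-D(\gamma_1)=c_2(\tilde u-u)$, with $c_1\gtrsim1$ and $0\le c_2\le1$. Hence, by (7),

$$(1+c_2/c_1)(\alpha'-\alpha)=D(\gamma_1)-\alpha=-\kappa\Big(\frac\Gamma\gamma-1-M_ts\Big)+\tilde O(s^2). \tag{8}$$

We also need to control $d_i=|z_i-z_i^0|+|g_i-z_i^0|$. There is a number $h_0$ with $\sqrt s\le h_0\lesssim\sqrt s$ such that

$$\sum_i(d_i-h_0)_+\lesssim s^{3/2}k. \tag{9}$$

Indeed, Lemma 2 bounds $d_i$ by $\tilde O(s)|\theta_i|$ plus the magnitudes of two Gaussians of variance $\tilde O(s)$, up to errors with sum $o(n)$. For the first term, use $(|x|-h)_+\le x^2/h$. For the others, choose $h_0$ so that their expected excess over $h_0/3$ is at most $\Omega s^2$.

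**Step 4: Stability of the minimizer.** The singular values of a fixed $m\times j$ submatrix of $B$, with $j\le m$, lie within $\sqrt{j/m}+\epsilon$ of one with probability at least $1-2e^{-m\epsilon^2/2}$ [14]. A union bound gives, for each fixed $d\in[s,4]$,

$$\max_{|T|\le dk}\|E_{TT}\|\lesssim\sqrt{sd}. \tag{10}$$

Let $K^0$ be the support of $v$. By (b), $|K^0|\le2k$ and $\|v\|^2\lesssim k$. Call a vector *small* if it equals $w_1+w_2$, where both parts are supported on $\hat K\cup K'\cup K^0$, and

- $w_1$ has $\tilde O(s^{1/2})k$ non-zero entries, each of size $\tilde O(1)$;
- $\|w_2\|^2\lesssim sk$.

Apply (10) with $d=\tilde O(s^{1/2})$ to $w_1^TEw_1$, and with $d=4$ to the other terms. Every small vector then satisfies

$$|w^TEw|\lesssim\big(s^{3/4}s^{1/2}+s^{1/2}s^{1/4}s^{1/2}+s^{1/2}s\big)k\lesssim s^{5/4}k. \tag{11}$$

Let $w'$ equal $z$ on $K'$ and zero elsewhere. We first show that $w'-v$ is small. By (10), $\|(z-z^0)_{K'\cup K^0}\|^2\lesssim sk$. On $K'\triangle K^0$,

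$$\big||z_i^0|-u\big|\le|z_i-z_i^0|+|\hat u-u|.$$

By (9), only $\tilde O(s)k$ indices have $d_i>2h_0$. Hence (a) gives $|K'\triangle K^0|\lesssim s^{1/2}k$. Taking $w_1$ to have the appropriate entries $\pm u$ on this set proves the claim.

Now let $\hat w$ be the minimizer of $J$, supported on $\hat K$, and put $N=|\hat K\triangle K'|$. Completing the square gives

$$J(w)=\text{const}+\|w-z\|^2+t(w-v)^TE(w-v).$$

Since $|\hat K|=|K'|$,

$$\Delta:=\|\hat w-z\|^2-\|w'-z\|^2=\|(\hat w-z)_{\hat K}\|^2+\sum_{i\in\hat K\triangle K'}|z_i^2-\hat u^2|. \tag{12}$$

Optimality of $\hat w$ implies

$$\Delta\le|(\hat w-v)^TE(\hat w-v)|+|(w'-v)^TE(w'-v)|. \tag{13}$$

Identity (12) has two consequences. First, $\hat w-w'$ is a vector with $N$ entries $\pm\hat u$ plus a vector of squared norm at most $2\Delta$. Second, separating the indices with $||z_i|-\hat u|\le h$ and using (a),

$$N\lesssim hk+\Delta/h\qquad\text{for each fixed }0<h\lesssim\sqrt s. \tag{14}$$

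The first consequence, with (10) and (13), gives $\Delta\lesssim\sqrt s\,(N+\Delta+\sqrt s\,k)$. Thus $\Delta\lesssim\sqrt s\,N+sk$. In (14), take $h$ to be $\sqrt s$ times a large enough power of $\Lambda\log(1/s)$ to absorb the resulting multiple of $N$. This yields $N\lesssim\sqrt s\,k$ and $\Delta\lesssim sk$.

Therefore $\hat w-v$ is also small. Applying (11), (13), and then (14) with $h=s^{5/8}$, we obtain

$$\Delta\lesssim s^{5/4}k,\qquad N\lesssim s^{5/8}k. \tag{15}$$

**Step 5: Comparing the errors.** The vector $\chi=\mathbf 1_{\hat K}-\mathbf 1_{K'}$ depends only on $(B,Y)$ and sums to zero. By Lemma 1,

$$|\hat K\cap K|-|K'\cap K|=\sum_i\chi_i\big(\pi(g_i)-\pi(\hat u)\big)+o(n).$$

By (4) and $0\le\pi\le1$, we have $|\pi(x)-\pi(\hat u)|\lesssim||x|-\hat u|$ for all $x$. By (9), (12) and (15), the absolute value of the sum is

$$\lesssim\sum_{i\in\hat K\triangle K'}\big(d_i+||z_i|-\hat u|\big)\lesssim h_0N+s^{3/2}k+\Delta\lesssim s^{9/8}k.$$

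The error fraction of $f_t$ is therefore $\alpha'+\tilde O(s^{9/8})$. Since $9/8>11/10$, equation (8) shows that $f_t$ succeeds w.h.p. at $\Gamma/\gamma=1+M_ts+s^{11/10}$. It fails w.h.p. at every $\Gamma$ in (6) with $\Gamma/\gamma\le1+M_ts-s^{11/10}$. Step 1 excludes all smaller rates. ∎

### 5.3 Proof of Theorem 2

Put $L=\log(n/k)$ and $m=rkL$. Statements involving a tolerance $\epsilon$ hold for all sufficiently large $L$, w.h.p. as $k\to\infty$, uniformly in $n$. This covers both regimes of the theorem.

For a set $T$, let $\mathcal E(T)=\|\mathbf x_{K\setminus T}\|^2/n$ be the missed energy. Let $\mathrm{RSS}(T)$ be the squared distance from $Y$ to the span of the columns in $T$. By the law of large numbers, the $j$ smallest coefficients have energy $s\,p(j/k)+o(1)$, uniformly in $j$.

**Lemma 3.** *Fix $r,\epsilon>0$. The GML-0 estimate, with $\hat a=|K\setminus\hat K|/k$, satisfies*

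$$\log(1+\mathcal E(\hat K))-2\hat a/r\le\min_{a\in[0,1]}\{H(a)-2a/r\}+\epsilon .$$

*Proof.* Given $\mathbf x$ and $T_0\subseteq K$, the variable $\mathrm{RSS}(T_0)/(1+\mathcal E(T_0))$ is chi-squared with $m-|T_0|$ degrees of freedom. A union bound over the $2^k$ subsets gives

$$\big|\log(\mathrm{RSS}(T_0)/m)-\log(1+\mathcal E(T_0))\big|\le\epsilon\qquad\text{for all }T_0\subseteq K.$$

Adding a fresh column from $K^c$ multiplies the residual by an independent factor $1-U_d^2$. Here $m-k<d\le m$, and $U_d$ is a coordinate of a uniform unit vector in $\mathbb R^d$. Its density is $c_d(1-x^2)^{(d-3)/2}$, with $c_d$ of order $\sqrt d$. For $\lambda=(1-\epsilon)m/2$ and $k\le\epsilon m/2$,

$$\mathbb E(1-U_d^2)^{-\lambda}=c_d/c_{d-2\lambda}=O(\epsilon^{-1/2}).$$

At most $2^kn^j/j!\le(2e)^ke^{jL}$ supports $T$ have $|T\setminus K|=j$. Apply Markov's inequality to $(\mathrm{RSS}(T)/\mathrm{RSS}(T\cap K))^{-\lambda}$ and take a union bound. Simultaneously for all $T$ of size $k$,

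$$\log(\mathrm{RSS}(T)/m)\ge\log(1+\mathcal E(T))-\frac{2|T\setminus K|}{rk}-O(\epsilon). \tag{16}$$

For a matching support we use successive fitting, as in [15]. Let $a$ attain the minimum in the lemma. Start with the $(1-a)k$ largest coefficients, and form $k$ disjoint groups of $\lfloor n/k\rfloor-1$ columns from $K^c$. Add $ak$ columns, each time taking the best one from a fresh group.

The density above gives

$$\mathbb P\big(U_d^2\ge2(1-\epsilon)L/m\big)\ge e^{-(1-\epsilon/2)L}.$$

Each step therefore reduces $\log\mathrm{RSS}$ by at least $2(1-\epsilon)L/m$ with conditional probability at least $1-\epsilon$, and no step increases it. The final support has $\log(\mathrm{RSS}/m)\le H(a)-2a/r+O(\epsilon)$ w.h.p. Compare with (16) and rescale $\epsilon$. ∎

**Achievability.** Since $\log(1+\mathcal E(\hat K))\ge H(\hat a)-o(1)$, Lemma 3 places $\hat a$ arbitrarily close to a minimizer of $H(a)-2a/r$. At any such minimizer, $2/r$ is a subgradient of $\breve H$. All minimizers therefore lie below $\alpha$ if $r>r^*$, and above $\alpha$ if $r<r^*$. This proves achievability.

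**Converse.** We use an area argument in the spirit of [16, 10]. The minimizer $a_r$ is non-increasing in $r$ and unique except at countably many $r$. Where it is unique, Lemma 3 gives

$$|\hat a-a_r|\le\epsilon,\qquad\mathcal E(\hat K)\le s\,p(a_r)+\epsilon. \tag{17}$$

The concave function $\min_a\{rH(a)/2+1-a\}$ vanishes at $r=0$, is at most one, and has derivative $H(a_r)/2$ almost everywhere. Thus

$$\frac12\int_0^RH(a_r)\,dr\le1\quad\text{for all }R,\qquad a_R\to0\quad\text{as }R\to\infty. \tag{18}$$

Suppose an estimate $\tilde K$ based on $r_0kL$ samples succeeds with probability at least $\delta>0$, where $r_0<r^*$. Fix $r_1\in(r_0,r^*)$ with a unique minimizer, so that $a_{r_1}>\alpha$. Take a large $R$ and a fine grid on $[0,R]$ whose positive points, including $R$, have unique minimizers. Draw $RkL$ samples and divide them into batches along the grid.

For the batch starting at $r$, use the earlier samples to form a set $T$ of size $2k$. It contains their GML-0 estimate if $r>0$, and also $\tilde K$ if $r\ge r_0$. Put $a_0=1$. By (17) and uniform integrability of $\|\mathbf x\|^2/n$,

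$$\mathbb E\,\mathcal E(T)\le s\,p(a_r)-\delta s\,p\Big(\frac{a_{r_1}-\alpha}2\Big)\mathbf 1(r_0\le r\le r_1)+O(\epsilon). \tag{19}$$

The subtracted term appears because, for $r_0\le r\le r_1$, a successful $\tilde K$ contains at least $(a_{r_1}-\alpha)k/2$ of the coefficients missed by GML-0.

Let the batch have $m'$ samples. Split its observation vector into the span of its $2k$ columns indexed by $T$ and the orthogonal complement. The batch matrix is independent of $(\mathbf x,T)$, so the two parts have expected energies at most $m'(1+s)$ and $(m'-2k)(1+\mathbb E\mathcal E(T))$. By the Gaussian entropy bound, the information that the batch gives about $\mathbf x$, conditional on $A$ and the earlier samples, is at most

$$\frac{m'}2\log(1+\mathbb E\mathcal E(T))+k\log\frac{m'(1+s)}{2k}.$$

The last term is $O(k\log L)$. Sum over batches and use (18) and (19). There is $c>0$, independent of $R$, such that

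$$I(\mathbf x;Y\mid A)\le(1-c)kL$$

once the grid is fine, $\epsilon$ is small and $L$ is large.

On the other hand, GML-0 applied to all the samples misses at most $(a_R+\epsilon)k$ indices w.h.p. Fano's inequality, with the count of supports in Lemma 3, gives

$$I(\mathbf x;Y\mid A)\ge(1-a_R-2\epsilon)kL.$$

This is a contradiction when $a_R+2\epsilon<c$. Hence every estimator using at most $r_0kL$ samples succeeds with probability below $\delta$ once $L$ and $k$ are large. ∎

### 5.4 Proofs of the Corollaries

As $\Omega\to0$, $u^2\sim2\log(1/\Omega)$. If $|S|=1$, then $\sqrt\gamma=u+O(1)$ and $\kappa$ is of order $u$. If $S$ is Gaussian, then $1+\gamma=u^2/\tau^2$ and $\kappa\to\tau\varphi(\tau)$, where $\tau^2=q(\alpha)$. In both cases,

$$\gamma\sim2\log(1/\Omega)/q(\alpha),\qquad\Lambda=O(\log(1/\Omega)).$$

In the numerator of $M_1$, missed coefficients contribute $\Omega\gamma(p(\alpha)+o(1))$. False alarms contribute $(1+o(1))\alpha\Omega u^2$, and detected coefficients contribute at most $\Omega$. Hence $M_1\to p(\alpha)+\alpha q(\alpha)$, and Theorem 1 gives the limit in Corollary 1. That limit is strictly increasing in $\alpha$, with the stated zeros.

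For Corollary 2, equation (2) and Theorem 2 give the limiting ratio $s\,q(\alpha)/((1+s)\breve H'(\alpha))$. If $|S|=1$, then $H$ is concave and $\breve H(a)=a\log(1+s)$. If $S$ is Gaussian, then $q'=\tau/\varphi(\tau)$, so $H''\ge0$ is equivalent to $1+sp\ge s\tau^3\varphi(\tau)$. Since $\tau^3\varphi(\tau)<1/2$, this holds for $s\le2$, and then $\breve H=H$. ∎
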